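# The Optimal Gait of a Switched Bevel-Tip Needle

Claude

*Autonomous unpublished manuscript*

***Abstract*— A bevel-tip needle can be modeled as a switched system that is either pushed along a circle of fixed radius or rolled about its own axis. It cannot move along a line, so a distant target requires many switches. In this paper, we determine the cheapest way for this model to travel far in free space when insertion and roll have positive prices and each mode has a nonnegative price. The answer is an explicit gait of equal pushes and equal turns. First, we prove that every string of complete modes of this gait is globally optimal between its end poses, and that the gait determines the optimal cost between any two poses up to a bounded error. Second, when modes have a positive price, we prove that every nearly optimal schedule stays close to the gait outside a bounded number of modes. Neither continuous spinning nor flipping by 180° ever attains the optimal rate. If modes are free, the optimal turn tends to about 145.9° as rolling becomes cheap. Finally, for suitable terminal objectives, we exhibit a continuum of suboptimal gaits at which mode insertion stops.**

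## I. INTRODUCTION

The optimal control of a switched system requires choosing a sequence of modes along with their durations and inputs. Gonzalez et al. [1] add a price per mode to this problem and solve it numerically by inserting one mode at a time. Their first example is a bevel-tip needle with a *Forward* mode and a *Turn* mode. Its cost raises a basic question: if every push, every roll, and every switch must be paid for, how should the needle go straight?

Two answers are used in practice: spinning the needle during insertion [2] and flipping the bevel by 180° [3]. Duindam et al. optimize needle paths numerically and obtain local optima [4], and Fu et al. give a search with approximation guarantees for costs integrated along the path [5]. Sussmann describes the shortest spatial paths of bounded curvature [6], a problem in which rolling is free and straight segments are allowed.

The closest exact results concern rigid bodies. Lyu and Balkcom derive necessary conditions and an approximation algorithm for planar bodies with switching costs [7]. Wang and Balkcom do so for time-optimal motion in space [8]. Billig determines the optimal patterns for two rotations about intersecting axes, where simultaneous rotation is sometimes necessary [9]. The modes of the needle are rotations about *skew* axes. To our knowledge, its globally optimal long schedules have not been identified, with or without a price per mode.

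We identify them here. As consequences, we obtain a sharp inequality between the chord, length, and total torsion of a curve of constant curvature, and the limiting cost of visiting waypoints among large spherical obstacles. We also show that a schedule can satisfy the optimality condition of [1] while costing almost $\pi/2$ times as much as the best schedule between the same poses.

The proof follows the classical verification method, in the form of the quasi-variational inequalities of hybrid control [10], and uses a sign test in the spirit of Miele [11]. A bounded gap between a periodic metric and its asymptotic norm is familiar from Burago [12]. Our contribution is an explicit global verification function, which identifies both the rate and the schedules that attain it.

Section II formulates the problem, Section III describes the optimal gait and states the main result, and Section IV proves it. Section V treats mode insertion, Section VI gives examples, and Section VII concludes.

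## II. PROBLEM FORMULATION

We take the turning radius as the unit of length. A **pose** $g\in SE(3)$ consists of the tip position $X$ and a positively oriented orthonormal frame $(T_1,T_2,T_3)$. Without Euler angles, the model of [1] reads

$$\dot X=u_1T_1,\quad \dot T_1=u_1T_2,\quad \dot T_2=-u_1T_1+u_2T_3,\quad \dot T_3=-u_2T_2. \tag{1}$$

In the Forward mode $u_2=0$ and $0\le u_1\le\bar u_1$. In the Turn mode $u_1=0$ and $|u_2|\le \bar u_2$. A **schedule** $\xi$ is a finite sequence of modes with durations and measurable inputs. We write $N$ for its number of modes, $L=\int u_1$ for its length, $\Theta=\int|u_2|$ for its total roll, and $D$ for the distance between its initial and final tip positions.

Apart from the waypoint terms, the cost in [1] is $\int(1+r_1u_1^2+r_2u_2^2)\,dt+CN$. Let $a$ and $b$ be the minima of $(1+r_iv^2)/v$ over $0<v\le\bar u_i$, for $i=1$ and $i=2$ respectively. That cost is at least

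$$\widetilde J(\xi)=aL+b\Theta+CN, \tag{2}$$

with equality when each mode runs at its minimizing speed. We therefore work with (2), and assume throughout that $a,b>0$ and $C\ge0$.

**Switched Needle Problem:** *Given poses $g_0$ and $g_1$, find the infimum $\mathcal V(g_0,g_1)$ of $\widetilde J$ over all schedules that lead from $g_0$ to $g_1$.*

We also consider *simultaneous* inputs, where $u_1$ and $u_2$ may act together. Up to a change of time, such a trajectory is a uniform limit of schedules with the same $L$ and $\Theta$. To see this, cut time into short intervals and perform the insertion of each interval before its roll.

Progress in a direction can be tracked on a sphere. Given a unit vector $e$, define the **reduced state**

$$P=(p,z,q)=(e\cdot T_3,\ e\cdot T_1,\ -e\cdot T_2)\in S^2.$$

By (1),

$$\dot p=u_2q,\qquad \dot z=-u_1q,\qquad \dot q=u_1z-u_2p,\qquad e\cdot\dot X=u_1z. \tag{3}$$

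Put $x=\arg(z+iq)$ and $y=\arg(p+iq)$. The Forward mode preserves $p$ and $e\cdot X-q$, and has $\dot x=u_1$. The Turn mode preserves $z$ and $e\cdot X$, and has $\dot y=-u_2$.

The pair $(x,y)$ maps the octant $O=\{P\in S^2: p,z\ge0,\ q>0\}$ bijectively onto $(0,\pi/2]^2$. On $O$ we have $z=q\cot x$, $p=q\cot y$, and

$$q=d(x,y):=\left(1+\cot^2x+\cot^2y\right)^{-1/2}. \tag{4}$$

## III. OPTIMAL GAIT

In this section, we find the best schedule in a two-parameter family and state that no other schedule improves on it.

**Definition 1:** *For $(x,y)\in(0,\pi/2]^2$, the gait $(x,y)$ alternates Forward modes of length $2x$ with Turn modes of angle $2y$, all in the same direction.*

Let $(p,z,q)\in O$ correspond to $(x,y)$, and choose $e$ so that a Forward mode of the gait begins at $(p,z,-q)$. That mode ends at $(p,z,q)$, and a positive turn returns the reduced state to $(p,z,-q)$. For negative turns, replace $p$ by $-p$.

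Each period thus advances the tip by $2d(x,y)$ along $e$. It also rotates the frame about $e$, by a nonzero angle because nontrivial rotations about different axes cannot cancel. Hence the sideways displacements have bounded partial sums. The cost per unit of advance is

$$R(x,y)=(ax+by+C)\sqrt{1+\cot^2x+\cot^2y}. \tag{5}$$

To minimize it, define

$$k(x)=\frac{\cos x}{\sin^3x},\qquad m(x)=\frac{1-x\cot x}{\sin^2x}.$$

On $(0,\pi/2]$, the function $k$ decreases strictly from $\infty$ to $0$. The function $m$ increases strictly from $1/3$ to $1$, since it is the product of $(x/\sin x)^2$ and $(1-x\cot x)/x^2$, and the latter is a series in $x^2$ with positive coefficients.

**Proposition 1:** *The function $R$ has a unique minimizer $(x^*,y^*)$. It lies in $(0,\pi/2)^2$ and is the only solution there of*

$$\frac{k(x)}a=\frac{k(y)}b,\qquad m(x)+m(y)=1+C\,\frac{k(x)}a. \tag{6}$$

*If $C=0$, the minimum is strictly less than $\nu_h=(a^{2/3}+b^{2/3})^{3/2}$.*

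*Proof.* We have $R\to\infty$ at every boundary point with $xy=0$, except at the origin when $C=0$. In that case, near the origin,

$$R^2=(ax+by)^2\left(x^{-2}+y^{-2}-\tfrac13+o(1)\right).$$

Hölder's inequality gives $(ax+by)^2(x^{-2}+y^{-2})\ge\nu_h^2$, with equality along a ray. So $\liminf R=\nu_h$ at the origin, while $R<\nu_h$ at nearby points of that ray. A minimizer therefore exists in all cases.

Next, $\partial_x\log R=a/(ax+by+C)-d^2k(x)$, and similarly in $y$. These derivatives are positive at $x=\pi/2$ and $y=\pi/2$ respectively, so every minimizer is interior and satisfies

$$\frac{k(x)}a=\frac{k(y)}b=\frac1{(ax+by+C)\,d^2}=:\lambda. \tag{7}$$

Thus $xk(x)+yk(y)+C\lambda=\csc^2x+\csc^2y-1$, which gives (6). The first equation of (6) makes $x$ and $y$ strictly decreasing functions of $\lambda=k(x)/a$. The second then has a strictly decreasing left side and a nondecreasing right side, so the solution is unique. □

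We call $(x^*,y^*)$ the **optimal gait**. We write $\nu=R(x^*,y^*)$ for its rate and $P^*=(p^*,z^*,q^*)$ for the corresponding point of $O$.

Flipping is the case $y=\pi/2$, so its rate exceeds $\nu$. Spinning with $u_2/u_1=\tau>0$ traces a helix whose rate, even with no charge for modes, is $(a+b\tau)\sqrt{1+\tau^{-2}}\ge\nu_h$. This exceeds the value of $\nu$ for $C=0$. For $C>0$, imitating the helix ever more closely by switching has unbounded cost.

Let $y_0\approx1.2730$ be the solution of $m(y_0)=2/3$. If $C=0$, then (6) and $m>1/3$ give $y^*<y_0$. Hence $k(x^*)>k(y_0)a/b$, so $x^*\to0$ as $b/a\to0$. In this limit

$$2y^*\to2y_0\approx145.9^\circ. \tag{8}$$

Our main result compares the optimal gait with all schedules.

**Theorem 1:** *Let $a,b>0$ and $C\ge0$.*

*(i) Every schedule made of consecutive complete modes of the optimal gait is a global minimizer of $\widetilde J$ between its end poses.*

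*(ii) There is a constant $K=K(a,b,C)$ such that any two poses whose tips are at distance $D$ satisfy*

$$\nu(D-2)\le\mathcal V(g_0,g_1)\le\nu D+K.$$

*(iii) Let $C>0$ and $\varepsilon>0$. There is a constant $K_\varepsilon=K_\varepsilon(a,b,C)$ with the following property. If $\widetilde J(\xi)\le\nu D+G$ with $G\ge0$, then the modes of $\xi$, apart from an exceptional set whose size and total cost are at most $K_\varepsilon(1+G)$, form runs of alternating Forward and Turn modes. In each run, all lengths are within $\varepsilon$ of $2x^*$, and the net turn angles are either all within $\varepsilon$ of $2y^*$ or all within $\varepsilon$ of $-2y^*$.*

*If $C=0$, then (i) and (ii) remain true when simultaneous inputs are allowed.*

By (ii) and (iii), when $C>0$, a schedule within a fixed amount of the optimum has a bounded number of exceptional modes, however distant the target.

## IV. GAIT ANALYSIS

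We first construct a verification function, then prove Theorem 1, and then draw two consequences.

### A. Verification Function

On $O$, define $\Gamma=\nu q-ax-by$. By (4) and Proposition 1,

$$\Gamma\le C,\quad\text{with equality only at }P^*. \tag{9}$$

Use $(p,z)$ as coordinates on $O$, so that $q=\sqrt{1-p^2-z^2}$, $\cos x=z/\sqrt{1-p^2}$, and $\cos y=p/\sqrt{1-z^2}$. Differentiation gives

$$q\,\Gamma_p=b-\nu p+\frac{apz}{1-p^2},\qquad q\,\Gamma_z=a-\nu z+\frac{bpz}{1-z^2}, \tag{10}$$

$$q^3\,\Gamma_{pz}=ap+bz-\nu pz. \tag{11}$$

Inequality (9) compares gaits with one another. An arbitrary schedule may switch many times without changing the sign of $q$, and may reverse its turns. To cover such schedules, we split $\nu q$ into three parts, paid for by insertion, roll, and switching.

**Proposition 2:** *There are continuous functions $U,V,E$ on $S^2$, even in $p$ and in $z$ and odd in $q$, such that $\nu q=U+V+E$ and:*

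*(a) With respect to angle, $U$ is $a$-Lipschitz on each circle of constant $p$, and $V$ is $b$-Lipschitz on each circle of constant $z$.*

*(b) On $O$ we have $0\le U\le ax$, $0\le V\le by$, and $0\le E\le C$. Moreover, $U=ax$ wherever $E>0$.*

*Proof.* On $O$, set

$$V=\max\Big\{0,\ by-C+\max_{0\le p'\le p}\Gamma(p',z)\Big\},\qquad U=\min\{ax,\ \nu q-V\}, \tag{12}$$

and $E=\nu q-U-V$. By (9), $V\le by$. The choice $p'=p$ gives $V\ge\nu q-ax-C$, so

$$E=\max\{0,\ \nu q-ax-V\}\in[0,C].$$

This proves (b), except for $U\ge0$.

*Step 1: the function $V$.* Fix $z$ and use $y\in(0,\pi/2]$ as the parameter. Then $q$ increases with $y$. The function $f(y)=\max\{0,\nu q-ax-C\}$ is nondecreasing. For $z>0$, this holds because $\nu q-a\arctan(q/z)$ is convex in $q\ge0$ and vanishes at $0$. For $z=0$, it holds because $x$ is constant. Hence

$$V(y)=\max_{y'\ge y}\big[f(y')-b(y'-y)\big]=\max_{y'}\big[f(y')-b|y'-y|\big],$$

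which is $b$-Lipschitz.

*Step 2: the function $U$.* Fix $p$ and use $x\in(0,\pi/2]$ as the parameter, so that $d/dx=-q\,\partial_z$. By (12), $U$ is the minimum of $ax$, $\nu q$, and the functions

$$U_{p'}=ax+C+\Gamma(p,z)-\Gamma(p',z),\qquad 0\le p'\le p.$$

These are smooth and locally Lipschitz in $x$, uniformly in $p'$. So $U$ is locally Lipschitz, and at almost every $x$ its derivative equals that of a function attaining the minimum. We show that this derivative lies in $[0,a]$.

This is clear for $ax$ and for $U_p=ax+C$. If $\nu q$ attains the minimum, then $\nu q\le ax$. Its derivative is $\nu z$, and $0\le\nu z\le axz/q=ax\cot x\le a$.

Suppose that $U_{p'}$ attains the minimum, with $p'<p$. Its derivative is

$$\frac{dU_{p'}}{dx}=a-q\big[\Gamma_z(p,z)-\Gamma_z(p',z)\big]. \tag{13}$$

From $U_{p'}\le ax$ and (9) we obtain $\Gamma(p,z)\le0$, that is, $\nu q\le ax+by$. Multiplying by $pz/q$ and using $xz\le q$ and $yp\le q$ gives $\nu pz\le ap+bz$. The affine function $s\mapsto as+bz-\nu sz$ is therefore nonnegative at both $s=0$ and $s=p$. By (11), $\Gamma_{pz}(s,z)\ge0$ for all $s\in[0,p]$, so (13) is at most $a$.

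For the lower bound, let $q'$ and $y'$ be the values of $q$ and $y$ at $(p',z)$. Substituting (10) into (13) and using $pq'-p'q=(1-z^2)\sin(y'-y)$ yields

$$\frac{dU_{p'}}{dx}=\frac{aq}{q'}+\frac z{q'}\big[\nu(q'-q)-b\sin(y'-y)\big]. \tag{14}$$

The point $p'<p$ maximizes $\Gamma(\cdot,z)$ on $[0,p]$. So $\Gamma_p(p',z)\le0$, and (10) gives $b\le\nu p'$. By concavity of the sine,

$$q'-q=\sqrt{1-z^2}\,(\sin y'-\sin y)\ge p'(y'-y)\ge p'\sin(y'-y).$$

Thus (14) is nonnegative.

*Step 3: extension.* Let $x\to0$ with $p$ fixed. If $p>0$, then $V\le by\to0$. If $p=0$, then $V=\max\{0,\nu q-ax-C\}\to0$. In both cases $U\to0$, so Step 2 gives $U\ge0$.

All three functions now lie between $0$ and $\nu q$ on $O$. They extend continuously by zero to $q=0$, and then to $S^2$ by the stated symmetries. The Lipschitz bounds hold on each quarter of each circle, and hence on the whole circle. □

Given $e$, define the **verification function** of a pose by

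$$\Psi=\nu\,e\cdot X-V-\tfrac12E=\nu(e\cdot X-q)+U+\tfrac12E. \tag{15}$$

We count the price $C$ as part of the cost of each mode.

**Proposition 3:** *We have $|\Psi-\nu\,e\cdot X|\le\nu$. The increase of $\Psi$ over any mode is at most the cost of that mode. Equality holds for every mode of the optimal gait, with $e$ chosen as in Section III.*

*Proof.* The first claim follows from $|V+E/2|\le\nu|q|$. Over a Forward mode of length $\ell$, the second form of (15) gives $\Delta\Psi=\Delta U+\Delta E/2\le a\ell+C$. Over a Turn mode of total roll $\vartheta$, the first form gives $\Delta\Psi\le b\vartheta+C$.

At $P^*$ we have $U+V+E=ax^*+by^*+C$, so all three upper bounds in Proposition 2(b) are attained. A Forward mode of the gait takes $q$ from $-q^*$ to $q^*$, and a Turn mode takes it back. By oddness, the increases are $2ax^*+C$ and $2by^*+C$. □

### B. Global Optimality

*Proof of Theorem 1.* Summing Proposition 3 over the modes of any schedule from $g_0$ to $g_1$ gives

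$$\widetilde J(\xi)\ge\Psi(g_1)-\Psi(g_0). \tag{16}$$

The optimal gait attains equality, which proves (i). Choosing $e$ along the displacement of the tip gives the lower bound in (ii). When $C=0$, inequality (16) passes to simultaneous inputs because $\Psi$ is continuous.

For the upper bound, note that the two modes generate the Lie algebra of $SE(3)$. Their bracket is the rotation about $T_2$ through the tip, which together with Turn generates all rotations about the tip. Subtracting one of these from Forward leaves a translation, and further brackets give all translations. Both flows are periodic, so their inverses are admissible.

By Chow's theorem, schedules with bounded $L$, $\Theta$, and $N$ reach a neighborhood of the initial pose. Since $SE(3)$ is connected, a bounded number of such schedules suffices to reach any given compact set of relative poses.

Now reorient the needle at bounded cost so that the direction $e$ of the gait points at the target. Run $\lfloor D/(2q^*)\rfloor$ periods, at cost at most $\nu D$. The tip is then within a bounded distance of the target, and one more schedule of bounded cost reaches $g_1$. This proves (ii). The path stays within a bounded distance of the segment joining the two tips.

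For (iii), choose $e$ along the displacement. Let the *slack* $\delta\ge0$ of a mode be its cost minus its increase of $\Psi$. The slacks sum to at most $G+2\nu$. Below, $x$, $y$, and $\Gamma$ are evaluated at the folded point $(|p|,|z|,|q|)$, and a tilde marks the end of a mode.

Suppose $\delta<C/2$. Since $|E|\le C$, the proof of Proposition 3 shows that $E<0<\tilde E$ for a Forward mode and $E>0>\tilde E$ for a Turn mode. Consecutive modes with such slack therefore alternate, and $q$ changes sign during each. At their endpoints $|U|=ax$, so

$$|V|+\tfrac12|E|=\tfrac12\big(|V|+\nu|q|-ax\big)\le by+\tfrac12\Gamma.$$

For such a Turn mode, it follows that

$$\delta\ge b(\vartheta-y-\tilde y)+\tfrac12(C-\Gamma)+\tfrac12(C-\tilde\Gamma). \tag{17}$$

All three terms are nonnegative, the first because the mode crosses $q=0$.

The set $\{\Gamma\ge C/2\}\subset O$ is compact, since $\Gamma\le\nu q$. By (9) and (17), a small slack forces both folded endpoints to be near $P^*$ and $\vartheta$ to be near $2y^*<\pi$. Opposite signs of $p$ at the endpoints would require a roll of nearly $\pi$ or more. So the signs agree, and the net angle is near $2y^*\operatorname{sign}p$.

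A Forward mode of small slack between two such Turn modes satisfies $\delta\ge a(\ell-x-\tilde x)\ge0$. Its length is therefore near $2x^*$. It also preserves $p$, so the two turns have the same direction.

Choose a threshold for the slack that makes all these errors at most $\varepsilon$. Declare exceptional the modes above the threshold, their neighbors, and the first and last modes. Their number is at most a constant times $1+G$. One mode moves the tip by at most $2$, so it costs at most $\delta+4\nu$. This bounds their total cost and proves (iii). □

### C. Consequences

Varying the prices turns Theorem 1 into inequalities in which no price appears.

**Corollary 1:** *(a) If $(x,y)=(L/N,\Theta/N)$ lies in $(0,\pi/2)^2$ and $m(x)+m(y)\ge1$, then the schedule satisfies*

$$D\le 2+\frac{N}{\sqrt{1+\cot^2(L/N)+\cot^2(\Theta/N)}}.$$

*(b) Let a smooth space curve have curvature $1$, length $L$, total absolute torsion $\Theta>0$, and chord $D$. Let $(x,y)\in(0,\pi/2)^2$ be the unique solution of $y/x=\Theta/L$ and $m(x)+m(y)=1$. Then*

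$$D\le2+\frac{d(x,y)}x\,L.$$

*For each admissible $(x,y)$, the coefficients of $N$ and $L$ are the best possible.*

*Proof.* In (b), the sum $m(x)+m(y)$ increases along the given ray from $2/3$ to more than $4/3$, so the solution exists and is unique.

In both parts, choose $a=k(x)$, $b=k(y)$, and $C=m(x)+m(y)-1$. Then (6) holds, so $\nu=(ax+by+C)/d(x,y)$. Both inequalities are now the lower bound of Theorem 1(ii). In (b) we have $C=0$, and the Frenet equations are (1) with $u_1=1$ and $u_2$ equal to the torsion, up to a change of time.

Any whole number of periods of the gait $(x,y)$ has $D\ge Nd=Ld/x$. Replacing its turns by narrow smooth peaks of torsion gives smooth curves with the same $L$ and $\Theta$ and almost the same chord. □

The rate $\nu$ also governs environments of the type considered in [1], once they are large compared with the turning radius.

**Corollary 2:** *Fix finitely many disjoint closed balls and points $w_0,\dots,w_W$ outside them. Let $\ell_0$ be the infimum of the lengths of curves that visit these points in order and avoid the interiors of the balls. Dilate the environment by $S$, and let $\mathcal V_S$ be the infimum of $\widetilde J$ over schedules that perform the dilated task from a given initial frame. Then $\mathcal V_S/S\to\nu\ell_0$ as $S\to\infty$.*

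*Proof.* For the upper bound, take a polygonal route of length close to $\ell_0$ with positive clearance. Apply the construction of Theorem 1(ii) to each dilated edge. For large $S$, the result avoids the balls.

For the lower bound, fix $M$. Cut a feasible schedule at the waypoints and after every $M$ units of length. This gives $n\le\widetilde J/(aM)+W+1$ pieces with chords $D_i\le M$. Each cut adds at most one mode, so Theorem 1(ii) gives

$$\widetilde J+(C+2\nu)n\ge\nu\sum_i D_i.$$

Replacing the part of a chord inside a ball by a great circle arc multiplies its length by $1+o(1)$ as $S\to\infty$. Hence $\sum D_i\ge(1-o(1))S\ell_0$. Let $S\to\infty$ and then $M\to\infty$. □

## V. MODE INSERTION

In this section, we show that local methods need not find the optimal gait. In the absence of state constraints, the optimality condition of [1] has two parts. The durations and inputs must be locally optimal, and no infinitesimal mode insertion may decrease the cost, excluding the term $CN$, to first order. A gait tuned to the wrong price passes both tests.

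**Theorem 2:** *Let $a,b>0$ and $C,C'\ge0$ with $C'\ne C$. Let $(x^\circ,y^\circ)$ be the optimal gait for $(a,b,C')$. Let $\xi_n$ consist of $n$ periods of it, beginning and ending halfway through a Forward mode.*

*(i) There are $\varepsilon>0$ and a smooth function $\phi$ of the final pose, both independent of $n$, with the following property. The schedule $\xi_n$ minimizes $aL+b\Theta+\phi$ among all schedules, with any number of modes, that have the same initial pose and stay within $\varepsilon$ of its trajectory up to a change of time.*

*(ii) For the prices $(a,b,C)$, the ratio of $\widetilde J(\xi_n)$ to the optimal cost between the same end poses tends to $R(x^\circ,y^\circ)/\nu>1$.*

*Proof.* By (6), different prices per mode give different optimal gaits. Since $\xi_n$ has $D=2n\,d(x^\circ,y^\circ)+O(1)$, part (ii) follows from Proposition 1 and Theorem 1(ii).

For (i), let $\nu$, $\Gamma$, and $P^*$ refer to the price $C'$. By symmetry, take the turns to be positive, and choose $e$ as in Section III. Equation (7) is equivalent to

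$$a=\nu z^*(1-p^{*2}),\qquad b=\nu p^*(1-z^{*2}). \tag{18}$$

Define the *gain* of a trajectory as $\int(\nu zu_1-au_1-b|u_2|)\,dt$. Call a function a *bound* on a region of $S^2$ if its increase is at least the gain along every schedule that stays in the region. We cover the half period from the middle of a Forward mode to the middle of the next Turn mode with three bounds.

Let $A$ and $B$ be the two right sides of (10). On $\{p,z>0\}$, with $x$ and $y$ signed, put $W_1=\nu q-ax$ and $W_3=by+C'$. By (3),

$$\dot W_1=(\nu z-a)u_1+(A-b)u_2,\qquad \dot W_3=(\nu z-a+B)u_1-bu_2.$$

So $W_1$ is a bound where $0\le A\le2b$, and $W_3$ is a bound where $B\ge0$. By (18), $A=\nu p^*z^*(z-z^*)\in(0,b)$ in the interior of the Forward arc. Likewise, $B=\nu p^*z^*(p-p^*)>0$ in the interior of the Turn arc.

At the corner $P^*$ we have $A=0$ and $\Gamma_{pz}=\nu p^*z^*/q^*>0$. Choose a square $|p-p^*|,|z-z^*|\le\eta$ in the interior of $O$ on which $|A|\le b$ and $\Gamma_{pz}>0$. On it, put

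$$H(p,z)=\max_{p^*-\eta\le p'\le p}\Gamma(p',z),\qquad W_2=by+H=W_1+(H-\Gamma).$$

For fixed $z$ we have $0\le qH_p\le b$ almost everywhere, so $W_2$ is $b$-Lipschitz along Turn modes. Since $\Gamma_{pz}>0$, the function $H-\Gamma$ is nonincreasing in $z$, and hence nondecreasing along Forward modes. Thus $W_2$ is a bound on the square. By (9), $W_1\le W_2\le W_3$ there.

A trajectory close enough to the half period splits into three consecutive parts on which $W_1$, $W_2$, and $W_3$ are bounds. Its gain is therefore at most

$$C'+by(\text{end})-W_1(\text{start}).$$

Reversing time and the sign of $q$ preserves the reduced dynamics and the gain. So near the other half period, the gain is at most

$$C'-by(\text{start})+W_1(\text{end}).$$

Summing over $n$ periods gives

$$\nu\,e\cdot\Delta X-aL-b\Theta\le2nC'+\Delta W_1,$$

with equality for $\xi_n$. Take $\phi=W_1-\nu\,e\cdot X$, where $W_1$ is extended smoothly to $S^2$ from a neighborhood of the final reduced state. □

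Small changes of durations and inputs, and short mode insertions, move the trajectory only slightly. Hence $\xi_n$, run at the minimizing speeds with terminal objective $\phi$, satisfies the optimality condition of [1]. By approximation, it is also a local minimizer among simultaneous inputs.

As $C'\to\infty$, equation (6) forces $x^\circ,y^\circ\to\pi/2$. The ratio in (ii) then tends to $\big((a+b)\pi/2+C\big)/\nu$. As $b,C\to0$ we have $\nu\to a$, because $d\le x$ and $d(x,\pi/2)=\sin x$. The ratio can therefore be arbitrarily close to $\pi/2$.

## VI. EXAMPLES

The values in this section are rounded numerical evaluations of the formulas above.

### A. The Needle of Gonzalez et al.

The example in [1] has curvature $0.22\ \mathrm{cm}^{-1}$, speed limits $3$ cm/s and $\pi/2$ rad/s, input weights $0.05$ and $0.005$, and $C=2$. These give $a\approx2.197$ and $b\approx0.644$. The rates below are costs per turning radius.

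| $C$ | Push | Turn | Optimal rate | Best flipping | Best spinning |
|---|---|---|---|---|---|
| 2 | 10.80 cm | 164.6° | 6.014 | 6.061 | not admissible |
| 0 | 7.17 cm | 129.3° | 3.658 | 3.810 | 3.802 |

The targets in [1] are only a few turning radii away, so the additive constants of Theorem 1(ii) are not negligible there. Theorem 1(i), however, is exact at every length. It supplies test problems with a known global optimum and any desired number of modes.

### B. Nearly Straight Insertion

Suppose the roll per unit length $\tau=\Theta/L$ is large. A gait with turn $2y$ has $x=y/\tau$, and its length per unit of advance is

$$\frac xd=1+\frac{c(y)}{2\tau^2}+O(\tau^{-4}),\qquad c(y)=y^2\left(\cot^2y+\tfrac13\right).$$

Spinning has $c=1$ and flipping has $c=\pi^2/12\approx0.822$. By Corollary 1(b), the best possible constant for long paths is $c(y_0)\approx0.693$. For the same small relative excess length, turns of $145.9^\circ$ therefore need about 17% less roll than spinning and 8% less than flipping.

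## VII. CONCLUSION

This paper determines the cost of long-range travel for the two-mode needle up to a bounded error, together with a gait that is exactly optimal between its own end poses. A gait tuned to any other price per mode is a local minimum for a suitable terminal objective, which suggests initializing mode insertion from the solution of (6). The optimal maneuvers for entering and leaving the gait, and the optimal schedules between general nearby poses, remain undetermined.
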